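\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\sym}{\mathbb S}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Ec}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{On the margin of perfectness in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost every Gaussian distribution that is Markovian with respect to an undirected graph is perfect: a partial correlation vanishes only when a separation in the graph forces it to. For inference from data, one also needs the remaining partial correlations to stay away from zero. We determine, for every graph, how often they fail to do so. The probability that one of them is at most $\lambda$ in absolute value is asymptotic to $c\,\lambda\log^{\ell-1}(1/\lambda)$, where $\ell$ is the length of a longest induced path and $c$ is given by an explicit formula. For a single partial correlation, the power of the logarithm is the number of cut vertices between the two variables. We also prove a finite-$\lambda$ inequality that does not depend on the dimension, and use it to estimate the smallest partial correlation in large graphs. The proofs rest on a factorization of almost-principal minors into irreducible polynomials that are multi-affine in suitable coordinates.
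\end{abstract}

\section{Introduction}

An undirected graphical model encodes conditional independence (CI) statements about a random vector $X=(X_1,\dots,X_d)$ as separations in a graph $G$. When $X\sim N(0,A^{-1})$, every separation yields a CI statement as soon as the precision matrix $A$ vanishes on the non-edges of $G$. The distribution is \emph{perfect} if it satisfies no further CI statements. Perfectness is what allows one to deduce a separation from an observed independence.

Amini, Aragam and Zhou \cite[Theorem~1]{AAZ} give a direct proof that, for every $G$, the imperfect precision matrices form a Lebesgue null set. A sample of size $n$, however, cannot distinguish a partial correlation much smaller than $n^{-1/2}$ from zero. The set that matters in practice is therefore the larger one on which some partial correlation that is not forced to vanish is at most $\lambda$ in absolute value. The null set theorem shows that the probability of this set tends to zero with $\lambda$, but it gives no rate and no dependence on the graph.

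In this paper we find the exact asymptotics of this probability for all undirected graphs. It is $c\,\lambda\log^{\ell-1}(1/\lambda)$ to first order, where $\ell$ is the number of edges in a longest induced path. We identify the constant $c$, and we find the corresponding order for each CI statement separately. The relevant hypersurfaces can be highly singular, but the only singularities that affect the order turn out to be those created by cut vertices.

We complement the limit with an inequality that holds for all $\lambda$ and involves only the vertex degrees along one path. As a consequence, for a uniformly drawn normalized precision matrix, the smallest unforced partial correlation is $2^{-d+o(d)}$ on the complete graph. Its expected logarithm is of order $-d$ on the square grid, and of order $-d\log d$ on the worst graphs.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ggm} fixes notation. The main results are stated in Section~\ref{sec:main}. Section~\ref{sec:construction} decomposes a partial correlation along cut vertices, constructs the measures that define $c$, and states a more detailed theorem. Section~\ref{sec:proofs} contains the proofs, apart from two lemmas and some computations that are postponed to Section~\ref{sec:aux}.

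\subsection{Related work}\label{sec:related}

Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{LM} constructed a perfect Gaussian distribution for each undirected graph. Null set theorems are known for directed acyclic graphs (DAGs) \cite{SGS,Meek}, for chain graphs \cite{LPM,Pena}, and for undirected graphs \cite{AAZ}. Boeken, Forr\'e and Mooij \cite{BFM} prove genericity for exponential family and nonparametric Bayesian networks. These results are qualitative.

The quantitative question has been studied for DAGs under the name \emph{strong faithfulness} \cite{ZS}. Uhler, Raskutti, B\"uhlmann and Yu \cite{URBY} bound the volume of its violations from above and below. The closest work to ours is that of Lin, Uhler, Sturmfels and B\"uhlmann \cite{LUSB}. They show that this volume behaves like $C\lambda^{a}\log^{k-1}(1/\lambda)$, where $(a,k)$ is a real log canonical threshold, and they compute the threshold in several families. For trees without colliders they obtain $a$, $k$ and $C$. Draisma \cite{Dra} proved that the hypersurfaces of a complete DAG are nonsingular. Trees without colliders and complete DAGs also define undirected models, so in these two cases our exponents have counterparts in regression coordinates. We know of no earlier determination of either exponent for a general undirected graph.

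Two tools have precedents outside graphical modeling. Bath, Musta\c{t}\u{a} and Walther \cite{BMW} proved that irreducible multi-affine polynomials have rational singularities, and such singularities lead to continuous push-forward densities by work of Aizenbud and Avni \cite{AA} and Reiser \cite{Rei}. Lemma~\ref{lem:affine} is the volume bound that corresponds to these results, and we give an elementary proof of it. Comparing a multi-affine polynomial with a product of uniform variables by successive differentiation is also a known device; see Abakumov, Friedland and Yomdin \cite{AFY} and the work of Kosov and of Hu and Paouris reviewed there. We adapt it to the dependent entries of a positive definite matrix.

\subsection{Gaussian graphical models}\label{sec:ggm}

Throughout, $G$ is a simple graph on $[d]=\{1,\dots,d\}$ with $g\ge1$ edges, and $G[S]$ is the subgraph induced on $S$. The length of a path is its number of edges, and we use the same letter for a path and its vertex set. A path is \emph{induced} if no edge joins two of its nonconsecutive vertices. Let $\ell=\ell(G)$ be the largest length of an induced path. We write $A_{I,J}$ for a submatrix of $A=(a_{uv})$, put $A_I=A_{I,I}$, and abbreviate $S\setminus\{i\}$ to $S\setminus i$. Empty determinants equal one. Lebesgue measure on $\R^n$ is $\Lc^n$, and $\Lc^0$ is a unit mass.

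Let $\sym_G\simeq\R^{d+g}$ be the space of symmetric matrices with $a_{uv}=0$ for all distinct nonadjacent $u,v$, and let $\sym_G^{++}$ be its positive definite part. If $A\in\sym_G^{++}$ and $X\sim N(0,A^{-1})$, then each separation in $G$ implies the corresponding CI statement \cite{Lau}.

A \emph{couple} $\sigma=[ij,S]$ consists of an unordered pair of distinct vertices $i,j$ and a set $S\subset[d]$ containing both. It stands for the independence of $X_i$ and $X_j$ given the variables \emph{outside} $S$. The conditional covariance of $X_S$ given those variables is $(A_S)^{-1}$, so the partial correlation is
\begin{equation}\label{eq:rho}
\rho_\sigma(A)=\frac{f_\sigma(A)}{\sqrt{\det A_{S\setminus i}\,\det A_{S\setminus j}}},
\qquad f_\sigma(A):=(\adj A_S)_{i,j}=\pm\det A_{S\setminus i,\,S\setminus j}.
\end{equation}

\begin{defn}
A couple $[ij,S]$ is \emph{active} if $G[S]$ contains a path from $i$ to $j$, that is, if $[d]\setminus S$ does not separate $i$ from $j$. The \emph{margin} of $A\in\sym_G^{++}$ is
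\[
m(A):=\min\{|\rho_\sigma(A)|:\ \sigma\text{ active}\}.
\]
\end{defn}

A CI statement between two sets implies the statements between their elements. Hence $N(0,A^{-1})$ is perfect with respect to $G$ if and only if $m(A)>0$.

Let $\Psi_G$ be the set of matrices in $\sym_G^{++}$ with unit diagonal, viewed as an open convex subset of $(-1,1)^g$. Each $K\in\sym_G^{++}$ is uniquely $D^{1/2}AD^{1/2}$ with $A\in\Psi_G$ and $D=\diag(D_1,\dots,D_d)\succ0$. We have $\rho_\sigma(K)=\rho_\sigma(A)$ and
\begin{equation}\label{eq:jac}
dK=\prod_{v}D_v^{\deg(v)/2}\;dD\,dA .
\end{equation}
It is therefore enough to consider distributions on $\Psi_G$.

Finally, let $\Phi_r$ be the distribution function of a product of $r$ independent uniform variables on $[0,1]$:
\[
\Phi_r(\lambda)=\lambda\sum_{k=0}^{r-1}\frac{\log^k(1/\lambda)}{k!}\quad(0<\lambda\le1),
\qquad \Phi_r(\lambda)=1\quad(\lambda\ge1).
\]
It is nondecreasing in $r$. We have $\Phi_r(M\lambda)\le M\Phi_r(\lambda)$ for $M\ge1$, and $\Phi_r(M\lambda)\sim M\Phi_r(\lambda)$ as $\lambda\to0$ for fixed $M>0$. Markov's inequality for the inverse square root of the product gives $\Phi_r(\lambda)\le2^r\sqrt\lambda$.

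\section{Main result}\label{sec:main}

The theorem of \cite{AAZ} says that $\pr(m(A)=0)=0$ whenever $A$ has a density. We determine how the distribution function of $m(A)$ leaves zero.

\begin{thm}\label{thm:main}
Let $G$ be any graph with at least one edge, and let $\ell$ be the length of its longest induced path. Let $A$ have a bounded, continuous, positive density $\varphi$ on $\Psi_G$. Then
\[
\pr\big(m(A)\le\lambda\big)=\big(c(G,\varphi)+o(1)\big)\,\lambda\log^{\ell-1}(1/\lambda)
\qquad\text{as }\lambda\to0,
\]
where the constant $c(G,\varphi)\in(0,\infty)$ is given by \eqref{eq:constant}.
\end{thm}

Letting $\lambda\to0$ and using \eqref{eq:jac} recovers the null set theorem, which our proof does not use. The rate is linear exactly when $G$ is a disjoint union of cliques. For a cycle on $d$ vertices it is $\lambda\log^{d-3}(1/\lambda)$.

The hypothesis covers the uniform distribution. By \eqref{eq:jac} and dominated convergence, it also covers the normalization of any $G$-Wishart matrix with density proportional to $(\det K)^\alpha e^{-\tr(MK)}$, where $\alpha\ge0$ and $M\succ0$. Boundedness cannot simply be dropped. If the distance $\varepsilon$ from $A$ to the identity is drawn uniformly, as in the radial sampling scheme of \cite{AAZ}, then a longest induced path gives $m(A)=O(\varepsilon^\ell)$, and the probability is at least of order $\lambda^{1/\ell}$.

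For the uniform density, Section~\ref{sec:examples} evaluates the constant in two cases:
\begin{align}
c&=\frac{(2/\pi)^{\ell-1}}{(\ell-1)!}\sum_{\text{paths $P$ of length }\ell}\ \ \prod_{v\text{ interior to }P}\deg(v)
&&\text{for a forest,}\label{eq:forest}\\
c&=\frac{d(d-1)}{\sqrt\pi}\sum_{k=0}^{d-2}\binom{d-2}{k}\frac{\Gamma((d-k+1)/2)}{\Gamma((d-k)/2)}
&&\text{for the complete graph.}\label{eq:complete}
\end{align}
In \eqref{eq:forest} a path and its reversal are counted once.

Theorem~\ref{thm:main} concerns a fixed graph, and we claim no uniformity in $G$ for its error term. The next result holds for all graphs and all $\lambda$. Define the \emph{weight} of a path $P=(v_0,\dots,v_r)$ by
\[
w(P):=\prod_{k=1}^r\sqrt{(\deg(v_{k-1})+2)(\deg(v_k)+2)}\ \ge\ 3^r,
\]
where degrees are taken in $G$.

\begin{thm}\label{thm:finite}
Let $A$ be uniform on $\Psi_G$, let $\sigma=[ij,S]$ be active, and let $P$ be any path of length $r$ from $i$ to $j$ in $G[S]$. Then for all $\lambda>0$,
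\[
\pr\big(|\rho_\sigma(A)|\le\lambda\big)\le 2\cdot16^r\,w(P)\,\Phi_r(\lambda).
\]
If $G$ is a forest and $S=P$, then $\lim_{\lambda\to0}\pr(|\rho_\sigma(A)|\le\lambda)/\Phi_r(\lambda)\ge\pi^{-r}w(P)$.
\end{thm}

The bound involves neither $d$ nor the size of the conditioning set. By the second assertion, only the numerical factor $2\cdot16^r$ can be improved in general.

\begin{cor}\label{cor:high}
Let $A$ be uniform on $\Psi_G$. Let $\Delta$ be the maximum degree of $G$, and let $L$ be the maximum of $\log w(P)$ over induced paths $P$. Then:
\begin{itemize}
\item[(a)] $\pr(m(A)\le\lambda)\le d^2\,2^{d-2}\,(16(\Delta+2))^\ell\,\Phi_\ell(\lambda)$ for all $\lambda>0$.
\item[(b)] $L/6\le\ex\log(1/m(A))\le12L+3d$.
\item[(c)] For the complete graph, $m(A)^{1/d}\to1/2$ in probability as $d\to\infty$.
\end{itemize}
\end{cor}

Part (b) gives the order of $\ex\log(1/m(A))$ whenever $L$ is at least a constant multiple of $d$. For square grids, which have induced paths of length proportional to $d$, the order is $d$. Among graphs of maximum degree at most $\Delta$, where $2\le\Delta\le d/2$, the largest order is $d\log\Delta$. It is attained by joining a path on $\lfloor d/2\rfloor$ vertices to equally many other vertices through a $(\Delta-2)$-regular bipartite graph. When $L=o(d)$ the two bounds in (b) need not match. Part (c), where $L=\log(d+1)$, shows that the term linear in $d$ cannot be removed.

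Theorem~\ref{thm:main} follows from Theorem~\ref{thm:tubes} below, which treats the couples one at a time and then in pairs.

\section{Construction of the limiting measures}\label{sec:construction}

We first write each partial correlation as a product over the pieces between cut vertices. We then describe where the matrices with a small partial correlation concentrate.

\subsection{A parametrization along cut vertices}

Let $\sigma=[ij,S]$ be active. Let $Q=\{c_0,\dots,c_b\}$ be the set of vertices that lie on every path from $i$ to $j$ in $G[S]$, numbered along one such path, so that $c_0=i$ and $c_b=j$. Put $b(\sigma):=b$. Thus $b(\sigma)-1$ counts the cut vertices between $i$ and $j$ in $G[S]$.

If $k'\ge k+2$, then $c_k$ and $c_{k'}$ are not adjacent, and no component of $G[S\setminus Q]$ is adjacent to both. Otherwise there would be a walk from $i$ to $j$ that avoids $c_{k+1}$. For $1\le k\le b$, let $W_k$ be the union of the components of $G[S\setminus Q]$ adjacent to both $c_{k-1}$ and $c_k$. Let $W_0$ be the union of the remaining components, each of which is adjacent to at most one vertex of $Q$. The sets $W_0,\dots,W_b$ partition $W:=S\setminus Q$. Define
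\[
\sigma_k:=[c_{k-1}c_k,\ W_k\cup\{c_{k-1},c_k\}],\qquad k=1,\dots,b.
\]
The paths from $i$ to $j$ in $G[S]$ are then exactly the concatenations of paths from $c_{k-1}$ to $c_k$ with interior in $W_k$, for $k=1,\dots,b$.

\begin{defn}
An active couple is \emph{reduced} if $W_0=\emptyset$. A reduced couple is \emph{prime} if $b=1$, and \emph{straight} if $c_{k-1}$ and $c_k$ are adjacent for every $k$.
\end{defn}

Each $\sigma_k$ is prime, because a vertex of $W_k$ that lay on all of its paths would belong to $Q$.

For $A\in\sym_G^{++}$, form the Schur complement $B=A_Q-A_{Q,W}(A_W)^{-1}A_{W,Q}$, indexed by $0,\dots,b$. Since $A_W$ is block diagonal over the components of $G[W]$, the matrix $B$ is tridiagonal, with
\begin{equation}\label{eq:B}
B_{k-1,k}=a_{c_{k-1}c_k}-h_{\sigma_k}=-\frac{f_{\sigma_k}}{\det A_{W_k}},
\qquad h_{\sigma_k}:=A_{c_{k-1},W_k}(A_{W_k})^{-1}A_{W_k,c_k}.
\end{equation}
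The $Q$-block of $(A_S)^{-1}$ is $B^{-1}$. The corner cofactor of a tridiagonal matrix is, up to sign, the product of its superdiagonal entries. Hence
\begin{equation}\label{eq:product}
|\rho_\sigma|=\frac{\prod_{k=1}^b|B_{k-1,k}|}{\sqrt{\det B_{Q\setminus i}\,\det B_{Q\setminus j}}}
=\kappa(z)\prod_{k=1}^b|z_k|,
\qquad z_k:=\frac{B_{k-1,k}}{\sqrt{B_{k-1,k-1}B_{k,k}}}.
\end{equation}
We write $z=z_\sigma(A)\in(-1,1)^b$. The factor $\kappa(z)$ equals $(\det\bar B_{Q\setminus i}\det\bar B_{Q\setminus j})^{-1/2}$, where $\bar B$ is the tridiagonal matrix with unit diagonal and superdiagonal $z$. Thus $\kappa(z)\to1$ as $z\to0$, and $\kappa\ge1$ by Hadamard's inequality. If all diagonal entries of $A$ are at most one, then $B_{k,k}\le1$ and $\det A_{W_k}\le1$, so
\begin{equation}\label{eq:lower}
|\rho_\sigma|\ge\prod_{k=1}^b|f_{\sigma_k}|.
\end{equation}

Deleting $W_0$ from $S$ produces a reduced couple with the same $Q,W_1,\dots,W_b$. It changes $B$ by adding a nonnegative diagonal matrix, so by \eqref{eq:product} it cannot increase $|\rho_\sigma|$. Therefore
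\begin{equation}\label{eq:reduced}
m(A)=\min\{|\rho_\sigma(A)|:\ \sigma\text{ reduced}\}.
\end{equation}

Now let $\sigma$ be straight, so that $Q$ is an induced path. Let $y\in\R^{g-b}$ collect the entries of $A\in\Psi_G$ on the edges of $G$ that are not edges of this path. It ranges over a bounded open convex set $Y$ containing $0$. The quantities $h_{\sigma_k}$ and $B_{k,k}\in(0,1]$ are analytic functions of $y\in Y$ alone. For $z\in\R^b$, let $A_\sigma(y,z)\in\sym_G$ have unit diagonal, entries $y$ off the path, and
\[
a_{c_{k-1}c_k}=h_{\sigma_k}(y)+z_k\sqrt{B_{k-1,k-1}(y)B_{k,k}(y)}.
\]
Then $(y,z_\sigma)$ is a coordinate system on $\Psi_G$, and
\begin{equation}\label{eq:J}
dA=J(y)\,dy\,dz,\qquad J(y):=\prod_{k=1}^b\sqrt{B_{k-1,k-1}(y)B_{k,k}(y)}\in(0,1].
\end{equation}

\begin{defn}
For a straight couple $\sigma$, let $\nu_\sigma$ be the measure on $\Psi_G$ given by
\[
\int\psi\,d\nu_\sigma=\int_{\{y\in Y:\ A_\sigma(y,0)\succ0\}}\psi(A_\sigma(y,0))\,J(y)\,dy.
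\]
\end{defn}

This measure is finite and is carried by $\{z_\sigma=0\}$. It is nonzero because $A_\sigma(0,0)$ is the identity.

\subsection{Characterizing nearly imperfect precision matrices}

Let $\Tc_\sigma(\lambda):=\{A\in\Psi_G:|\rho_\sigma(A)|\le\lambda\}$.

\begin{thm}\label{thm:tubes}
Let $\sigma$ be an active couple and $b=b(\sigma)$. The following hold as $\lambda\to0$.
\begin{itemize}
\item[(a)] $\Lc^g(\Tc_\sigma(\lambda))$ lies between two positive constant multiples of $\lambda\log^{b-1}(1/\lambda)$.
\item[(b)] If $\sigma$ is straight and $\psi\ge0$ is bounded and continuous on $\Psi_G$, then
\[
\frac1{\Phi_b(\lambda)}\int_{\Tc_\sigma(\lambda)}\psi\,d\Lc^g\longrightarrow2^b\int\psi\,d\nu_\sigma.
\]
\item[(c)] If $\sigma\ne\sigma'$ are straight and $b(\sigma')=b$, then $\Lc^g(\Tc_\sigma(\lambda)\cap\Tc_{\sigma'}(\lambda))=o(\Phi_b(\lambda))$.
\end{itemize}
\end{thm}

In the terminology of \cite{LUSB}, part (a) says that the real log canonical threshold of $\rho_\sigma$ is $(1,b(\sigma))$. As an illustration, take nonadjacent vertices $i,j$ of a cycle. Their marginal correlation has $b=1$, however far apart they are, although its zero set is singular at the identity. Conditioning on an interior vertex of one arc raises $b$ to the length of the other arc.

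Let $\Ec$ be the set of reduced couples with $b(\sigma)=\ell$. A shortest path from $i$ to $j$ in $G[S]$ is induced and contains $Q$. Hence $b(\sigma)\le\ell$ for every active couple, and equality forces this path to be $Q$. So the members of $\Ec$ are straight. Explicitly, they are the couples $[ij,P\cup W]$ in which $P$ is a longest induced path with ends $i,j$, the set $W$ is disjoint from $P$, and each component of $G[W]$ is adjacent to exactly two vertices of $P$, which are consecutive. The choice $W=\emptyset$ shows that $\Ec\neq\emptyset$. The constant of Theorem~\ref{thm:main} is
\begin{equation}\label{eq:constant}
c(G,\varphi):=\frac{2^\ell}{(\ell-1)!}\sum_{\sigma\in\Ec}\int\varphi\,d\nu_\sigma .
\end{equation}

\section{Proof of main results}\label{sec:proofs}

We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:tubes} and then prove the latter. Theorem~\ref{thm:finite} and Corollary~\ref{cor:high} come last.

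\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:reduced}, the event $\{m(A)\le\lambda\}$ is the union of the sets $\Tc_\sigma(\lambda)$ over the finitely many reduced couples. Since $\varphi$ is bounded, Theorem~\ref{thm:tubes}(a) shows that those with $b(\sigma)<\ell$ have total probability $o(\Phi_\ell(\lambda))$. The others form $\Ec$, and their pairwise intersections have probability $o(\Phi_\ell(\lambda))$ by part (c). The Bonferroni inequalities and part (b) give
\[
\pr(m(A)\le\lambda)=\sum_{\sigma\in\Ec}\int_{\Tc_\sigma(\lambda)}\varphi\,d\Lc^g+o(\Phi_\ell(\lambda))
=\Big(2^\ell\sum_{\sigma\in\Ec}\int\varphi\,d\nu_\sigma+o(1)\Big)\Phi_\ell(\lambda).
\]
Finally, $\Phi_\ell(\lambda)\sim\lambda\log^{\ell-1}(1/\lambda)/(\ell-1)!$. The constant is positive and finite because $\Ec\ne\emptyset$, each $\nu_\sigma$ is finite and nonzero, and $\varphi$ is positive and bounded.\qed

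\subsection{Proof of Theorem~\ref{thm:tubes}}

We regard $f_\sigma$ as a polynomial in the $d+g$ free entries of $A\in\sym_G$. One evaluation will be used repeatedly. Let $P$ be a path from $i$ to $j$ in $G[S]$, and let $a_P$ be the product of the entries on its edges. If the only nonzero off-diagonal entries of $A_S$ in the rows indexed by $P$ are those on the edges of $P$, then $A_S$ is block diagonal with a tridiagonal block $A_P$, and
\begin{equation}\label{eq:path}
f_\sigma(A)=\pm\,a_P\det A_{S\setminus P}.
\end{equation}
In particular, $f_\sigma$ is a nonzero polynomial when $\sigma$ is active.

The upper bound in (a) depends on two lemmas, proved in Section~\ref{sec:aux}. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. Irreducibility is over $\R$.

\begin{lem}\label{lem:irreducible}
If $\tau$ is a prime couple, then $f_\tau$ is irreducible.
\end{lem}

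\begin{lem}\label{lem:affine}
Let $f$ be an irreducible multi-affine polynomial on $\R^n$, and let $\Omega\subset\R^n$ be bounded and measurable. There is $C<\infty$ such that $\Lc^n\{x\in\Omega:|f(x)|\le\lambda\}\le C\lambda$ for all $\lambda>0$.
\end{lem}

\noindent\textbf{Step 1: the upper bound in (a).}
Let $\tau=[uv,S']$ be prime and put $W'=S'\setminus\{u,v\}$. The polynomial $f_\tau$ depends only on the entries on the edges of $G[S']$ and the diagonal entries on $W'$. Call these the variables of $\tau$. As in the matrix-tree theorem, parametrize them as the corresponding entries of
\[
\sum_{xy\text{ an edge of }G[S']}t_{xy}(e_x-e_y)(e_x-e_y)^\top+\sum_{x\in W'}t_x\,e_xe_x^\top ,
\]
where the $e_x$ are the standard basis vectors. This is an invertible linear change of variables. A minor is affine along any rank-one direction, so $f_\tau$ is multi-affine in $t$. It is irreducible by Lemma~\ref{lem:irreducible}. Lemma~\ref{lem:affine} now shows that, under the uniform law on the cube $[-1,1]^{d+g}\subset\sym_G$, we have $\pr(|f_\tau|\le\lambda)\le C\lambda$ for some $C\ge1$.

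The couples $\sigma_1,\dots,\sigma_b$ have disjoint sets of variables. Under the same law, and with a common $C$, the variables $C|f_{\sigma_k}|$ are therefore independent, and each is stochastically at least as large as a uniform variable on $[0,1]$. Hence
\[
\pr\Big(\prod_k|f_{\sigma_k}|\le\lambda\Big)\le\Phi_b(C^b\lambda)\le C^b\Phi_b(\lambda).
\]
The set $\Omega=\{K\in\sym_G^{++}:K_{v,v}\le1\text{ for all }v\}$ lies in the cube. By \eqref{eq:lower}, $\Lc^{d+g}\{K\in\Omega:|\rho_\sigma(K)|\le\lambda\}=O(\Phi_b(\lambda))$. By \eqref{eq:jac}, this volume is a positive constant times $\Lc^g(\Tc_\sigma(\lambda))$.

\medskip\noindent\textbf{Step 2: the lower bound in (a).}
Take a path from $i$ to $j$ in $G[S]$, and mark one edge in each of its $b$ segments between consecutive vertices of $Q$. Let $A^0$ have unit diagonal, entries $1/3$ on the unmarked edges of the path, and zeros elsewhere. It lies in $\Psi_G$ by diagonal dominance. By \eqref{eq:path}, $f_{\sigma_k}$ vanishes at $A^0$ and has a nonzero derivative there in the $k$th marked entry. It does not depend on the other marked entries. So $f_{\sigma_1},\dots,f_{\sigma_b}$ are part of a smooth coordinate system on a neighborhood of $A^0$ in $\Psi_G$.

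On a small coordinate box around $A^0$, the Jacobian is bounded above and below, and \eqref{eq:B} and \eqref{eq:product} give $|\rho_\sigma|\le C\prod_k|f_{\sigma_k}|$. The lower bound follows because, for every fixed $\eta>0$,
\begin{equation}\label{eq:box}
\Lc^b\Big\{z\in[-\eta,\eta]^b:\prod_k|z_k|\le\lambda\Big\}=(2\eta)^b\,\Phi_b(\lambda/\eta^b)\sim2^b\Phi_b(\lambda).
\end{equation}

\medskip\noindent\textbf{Step 3: part (b).}
Extend $\psi$ by zero outside $\Psi_G$ and put $p(z)=\int_Y\psi(A_\sigma(y,z))J(y)\,dy$. This function is bounded and vanishes unless $z\in z_\sigma(\Psi_G)\subset(-1,1)^b$. Also $p(0)=\int\psi\,d\nu_\sigma$. By \eqref{eq:product} and \eqref{eq:J},
\begin{equation}\label{eq:pz}
\int_{\Tc_\sigma(\lambda)}\psi\,d\Lc^g=\int_{\{\kappa(z)\prod_k|z_k|\le\lambda\}}p(z)\,dz.
\end{equation}

We claim that $p$ is continuous at $0$. The function $\det A_\sigma(y,0)$ is analytic on the connected set $Y$ and equals one at $y=0$, so it is nonzero for almost every $y$. For such $y$, the matrix $A_\sigma(y,0)$ either is positive definite or has a negative eigenvalue. Both conditions are open, so $z\mapsto\psi(A_\sigma(y,z))$ is continuous at $0$. Dominated convergence proves the claim.

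Fix a small $\eta>0$. The asymptotic value in \eqref{eq:box} is the same for this $\eta$ as for $\eta=1$. Since $\kappa\ge1$ and $p$ is bounded, the region $\|z\|_\infty>\eta$ contributes $o(\Phi_b(\lambda))$ to \eqref{eq:pz}. Applying \eqref{eq:box} to the remaining region, we see that all limit points of \eqref{eq:pz} divided by $2^b\Phi_b(\lambda)$ lie between $\inf p/\sup\kappa$ and $\sup p$, with extrema taken over $[-\eta,\eta]^b$. Both bounds tend to $p(0)$ as $\eta\to0$.

\medskip\noindent\textbf{Step 4: part (c).}
We first show that $\nu_\sigma\{z_{\sigma'}=0\}=0$. Suppose not. Then the analytic functions $y\mapsto f_{\sigma'_k}(A_\sigma(y,0))$ vanish on a subset of $Y$ of positive measure, and hence on all of $Y$. By \eqref{eq:B}, for $y$ near $0$ the matrix $A_\sigma(y,0)$ satisfies
\[
a_{c'_{k-1}c'_k}=h_{\sigma'_k},\qquad k=1,\dots,b,
\]
where primes refer to $\sigma'$. Its off-diagonal entries are $O(\|y\|)$, so the right side is $O(\|y\|^2)$. The left side therefore cannot be a coordinate of $y$. Thus every edge of the path $Q'$ is an edge of $Q$. The two paths have equal length, so they coincide, and we may number them in the same direction. It follows that $h_{\sigma_k}=h_{\sigma'_k}$ as functions of $y$ near $0$.

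The Neumann series for $(A_{W_k})^{-1}$ gives the walk-sum expansion (cf.\ \cite{MJW})
\[
h_{\sigma_k}=\sum_{\omega}\ \prod_{\text{steps $uv$ of }\omega}(-a_{uv}),
\]
where $\omega$ runs over the walks of length at least two from $c_{k-1}$ to $c_k$ with interior in $W_k$. Equal monomials have equal signs, so nothing cancels. Every vertex of $W_k$ lies on such a walk, since its component is adjacent to both $c_{k-1}$ and $c_k$. Hence $W_k$ is the set of vertices, other than these two, that index a variable occurring in the series. We conclude that $W_k=W'_k$ for all $k$. Both couples are reduced, so $\sigma=\sigma'$, a contradiction.

Now let $\chi_\eta=\max(0,1-\|z_{\sigma'}\|/\eta)$, a continuous function on $\Psi_G$ with values in $[0,1]$. Then
\[
\Lc^g(\Tc_\sigma(\lambda)\cap\Tc_{\sigma'}(\lambda))\le\int_{\Tc_\sigma(\lambda)}\chi_\eta\,d\Lc^g+\int_{\Tc_{\sigma'}(\lambda)}(1-\chi_\eta)\,d\Lc^g.
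\]
Divide by $\Phi_b(\lambda)$ and apply (b). The second term tends to zero because $\chi_\eta=1$ on $\{z_{\sigma'}=0\}$. The first tends to $2^b\int\chi_\eta\,d\nu_\sigma$, which decreases to $2^b\nu_\sigma\{z_{\sigma'}=0\}=0$ as $\eta\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:finite}}

We prove the inequality here. The assertion about forests is verified in Section~\ref{sec:examples}.

Let $K=D^{1/2}AD^{1/2}$ have density proportional to $e^{-\tr K}$ on $\sym_G^{++}$. By \eqref{eq:jac}, $A,D_1,\dots,D_d$ are independent, $A$ is uniform on $\Psi_G$, and $D_v$ is a Gamma variable with mean $(\deg(v)+2)/2$. The advantage of $K$ is that its support is closed under adding positive semidefinite elements of $\sym_G$.

\medskip\noindent\textbf{Step 1: a telescoping product.}
Write $P=(v_0,\dots,v_r)$, $u_k=e_{v_{k-1}}-e_{v_k}$ and $H_k=u_ku_k^\top\in\sym_G$. Put $q_0=f_\sigma$, and let $q_k$ be the derivative of $q_{k-1}$ in the direction $H_k$. The function $f_\sigma(K+\sum_kt_kH_k)$ is multi-affine in $t$, and $q_r(K)$ is its coefficient of $t_1\cdots t_r$.

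In the minor $K_{S\setminus i,S\setminus j}$, the perturbation is confined to the $r\times r$ block with rows $P\setminus i$ and columns $P\setminus j$. There it equals $U'\diag(t)\,U''^\top$, where $U'$ and $U''$ are the corresponding row restrictions of $(u_1,\dots,u_r)$. Both are triangular with diagonal entries $\pm1$. The complementary block is $K_{S\setminus P}$, so
\[
q_r(K)=\pm\det K_{S\setminus P}.
\]
In particular, no $q_k$ is the zero polynomial, and $x_k:=q_{k-1}(K)/q_k(K)$ is defined almost surely. We have $|f_\sigma(K)|=\det K_{S\setminus P}\prod_k|x_k|$. Fischer's inequality gives $\det K_{S\setminus i}\le\det K_{S\setminus P}\prod_{v\in P\setminus i}D_v$, and likewise for $j$. Hence, by \eqref{eq:rho},
\begin{equation}\label{eq:telescope}
|\rho_\sigma|\ge\prod_{k=1}^r\frac{|x_k|}{\sqrt{D_{v_{k-1}}D_{v_k}}}.
\end{equation}

\medskip\noindent\textbf{Step 2: joint densities.}
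We claim that for each nonempty $I\subset[r]$, the vector $(4|x_k|)_{k\in I}$ has a density bounded by one. The $H_k$ are linearly independent, so we can write $K=K'+\sum_{k\in I}t_kH_k$ with $K'$ in a fixed complementary subspace. Let $p(t)$ be the conditional density of $t\in\R^I$ given $K'$. Since $H_k\succeq0$ and $\tr H_k=2$,
\[
p(t+s)\ge p(t)\,e^{-2\sum_ks_k}\qquad\text{for all }s\in[0,\infty)^I.
\]
Integrating over $s$ gives $p(t)\le2^{|I|}$.

The polynomial $q_{k-1}$ is constant along $H_1,\dots,H_{k-1}$. It is affine along $H_k$ with slope $q_k$, and $q_k$ is constant along $H_1,\dots,H_k$. So for $k\in I$, the difference $x_k-t_k$ depends only on $K'$ and on the $t_{k'}$ with $k'>k$. By Fubini's theorem, the triangular map $t\mapsto(x_k)_{k\in I}$ preserves Lebesgue measure. Thus $(x_k)_{k\in I}$ has a density bounded by $2^{|I|}$. Taking absolute values multiplies this bound by $2^{|I|}$, and scaling by $4$ divides it by $4^{|I|}$. This proves the claim.

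\medskip\noindent\textbf{Step 3: conclusion.}
Suppose that $\prod_k4|x_k|\le\theta<1$. Then $I=\{k:4|x_k|\le1\}$ is nonempty, and the product over $I$ is also at most $\theta$. Step 2 and a union bound over $I$ give
\[
\pr\Big(\prod_k4|x_k|\le\theta\Big)\le\sum_{I\ne\emptyset}\Phi_{|I|}(\theta)\le2^r\Phi_r(\theta).
\]
This bound is trivial for $\theta\ge1$. The event that $D_v\le\deg(v)+2$ for all $v\in P$ is independent of $\rho_\sigma$, and it has probability at least $2^{-r-1}$ by Markov's inequality. On this event, \eqref{eq:telescope} gives $\prod_k|x_k|\le w(P)|\rho_\sigma|$. Therefore
\[
2^{-r-1}\,\pr(|\rho_\sigma|\le\lambda)\le2^r\,\Phi_r\big(4^rw(P)\lambda\big)\le8^rw(P)\,\Phi_r(\lambda),
\]
which is the stated inequality.\qed

\subsection{Proof of Corollary~\ref{cor:high}}\label{sec:cor}

There are $\binom d22^{d-2}\le3^d$ couples. Apply Theorem~\ref{thm:finite} to each active one with a shortest path, which is induced. Since $r\le\ell$ and $w(P)\le(\Delta+2)^r$, a union bound proves (a).

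\medskip\noindent\textbf{Part (b).}
Using $\Phi_r(\lambda)\le2^r\sqrt\lambda$ and $2\cdot32^r\le81^r\le w(P)^4$, the same union bound gives $\pr(m(A)\le\lambda)\le3^de^{5L}\sqrt\lambda$. Integrating this tail bound and using $L\ge\log3>1$, we obtain
\[
\ex\log(1/m(A))\le2(d\log3+5L)+2\le12L+3d.
\]

For the lower bound, let $P=(v_0,\dots,v_r)$ be an induced path and put $\rho_k=\rho_{[v_{k-1}v_k,P]}$. Given the variables outside $P$, the vector $X_P$ has tridiagonal precision matrix $A_P$, so it is a Gaussian Markov chain. Hence $m(A)\le|\rho_{[v_0v_r,P]}|=\prod_k|\rho_k|$.

Let $v\in\{v_{k-1},v_k\}$ and $n=\deg(v)$. Then $\rho_k^2$ is at most the squared multiple correlation of $X_v$ with $X_{P\setminus v}$ under the conditional law. This equals
\[
R_v:=A_{v,P\setminus v}(A_{P\setminus v})^{-1}A_{P\setminus v,v}<1.
\]
Given $A_{[d]\setminus v}$, the $n$ free entries in row $v$ are uniform on a centered ellipsoid. In these entries $R_v$ is a positive semidefinite quadratic form of rank at most two. After a linear map of the ellipsoid onto the unit ball, its eigenvalues are at most one. A coordinate of a uniform point of the ball has second moment $1/(n+2)$, so $\ex\rho_k^2\le2/(n+2)$. Taking the geometric mean over the two choices of $v$ and using Jensen's inequality,
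\[
\ex\log(1/m(A))\ge\frac12\sum_k\log\frac1{\ex\rho_k^2}\ge\frac12\log\frac{w(P)}{2^r}\ge\frac16\log w(P).
\]
The last step uses $2^r\le3^{2r/3}\le w(P)^{2/3}$.

\medskip\noindent\textbf{Part (c).}
Here $\ell=1$, so (a) gives $m(A)\ge d^{-4}2^{-d}$ with probability tending to one. For the other direction, let $\xi_1,\dots,\xi_d$ be independent standard Gaussian vectors in $\R^{d+1}$. Their Gram matrix has Wishart density proportional to $e^{-\tr K/2}$, so its normalization is uniform on $\Psi_G$. Let $\Pi_W$ be the projection onto the orthogonal complement of $\{\xi_v:v\in W\}$. Schur complements of a Gram matrix are Gram matrices of residuals. So for $i,j\notin W$,
\begin{equation}\label{eq:gram}
|\rho_{[ij,W\cup\{i,j\}]}|=\frac{|\langle\xi_i,u_W\rangle|}{\|\Pi_W\xi_i\|},
\qquad u_W:=\frac{\Pi_W\xi_j}{\|\Pi_W\xi_j\|}.
\end{equation}

For large $d$, partition $[d]$ into $\{j\}$, $V_0$ and $V_1$, with $|V_1|=\lceil d^{2/3}\rceil$. Choose a maximal family $\mathcal W$ of subsets of $V_0$ whose pairwise symmetric differences have size at least five. By maximality, $M:=|\mathcal W|\ge2^{|V_0|}/d^4=2^{d-o(d)}$.

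Let $W\ne W'$ belong to $\mathcal W$, labeled so that $k=|W'\setminus W|\ge3$, and let $\theta_{W,W'}$ be the angle between $u_W$ and $u_{W'}$. The span of $\{\xi_v:v\in W'\setminus W\}$ is orthogonal to $u_{W'}$ and independent of $u_W$. So $\sin^2\theta_{W,W'}$ is at least the squared length of the projection of $u_W$ onto this span. That is a $\mathrm{Beta}(k/2,(d+1-k)/2)$ variable, whose reciprocal has mean $(d-1)/(k-2)\le d$. Consequently
\[
\Theta:=M^{-2}\sum_{W\ne W'}\frac1{\sin\theta_{W,W'}}\qquad\text{satisfies}\qquad\ex\Theta\le\sqrt d.
\]

Condition on $\xi_j$ and $(\xi_v)_{v\in V_0}$. For $i\in V_1$, let $Z_i$ count the $W\in\mathcal W$ with $|\langle\xi_i,u_W\rangle|\le1/M$ and $\|\Pi_W\xi_i\|\ge1$. The $Z_i$ are conditionally independent. The range of $\Pi_W$ contains a unit vector orthogonal to $u_W$, so the conditional mean of $Z_i$ is at least an absolute constant $c_0>0$. The joint density of $\langle\xi_i,u_W\rangle$ and $\langle\xi_i,u_{W'}\rangle$ is at most $1/(2\pi\sin\theta_{W,W'})$, so the conditional second moment of $Z_i$ is at most $1+\Theta$. By the Cauchy--Schwarz inequality, $Z_i>0$ has conditional probability at least $c_0^2/(1+\Theta)$. Thus \eqref{eq:gram} gives
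\[
\pr(m(A)>1/M)\le\ex\exp\Big(-\frac{c_0^2\,d^{2/3}}{1+\Theta}\Big)\longrightarrow0,
\]
since $\Theta/d^{2/3}\to0$ in probability. This proves (c).\qed

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:irreducible}}

Let $\tau=[uv,S]$ be prime and put $W=S\setminus\{u,v\}$. Thus each component of $G[W]$ is adjacent to both $u$ and $v$, and each vertex of $W$ is avoided by some path from $u$ to $v$. All paths in this proof lie in $G[S]$.

Grade the polynomial ring by $\mathbb Z^d$, giving $a_{xy}$ the degree $e_x+e_y$. By \eqref{eq:rho}, $f_\tau$ is homogeneous of degree $e_u+e_v+2\sum_{x\in W}e_x$. Suppose that $f_\tau=pq$ with both factors nonconstant. Then $p$ and $q$ are homogeneous.

For $x\in W$ we have $\partial f_\tau/\partial a_{xx}=\pm f_{[uv,S\setminus x]}$, which is nonzero because $[uv,S\setminus x]$ is active. So one factor involves $a_{xx}$ and carries the whole degree $2e_x$. The coordinates of any degree have an even sum, so $e_u$ and $e_v$ belong to the same factor, say $p$. Hence there is a nonempty $W'\subset W$ such that the degree of $q$ is supported on $W'$ and the degree of $p$ on $S\setminus W'$. Call an edge \emph{crossing} if it joins $W'$ to $S\setminus W'$. The variable of a crossing edge occurs in neither factor, so it does not occur in $f_\tau$.

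No path $P$ from $u$ to $v$ meets $W'$. Indeed, such a path would contain a crossing edge, and by \eqref{eq:path} $f_\tau$ depends on every edge of $P$. It follows that no vertex $x\in W'$ is adjacent to $u$ or $v$, since otherwise the component of $x$ in $G[W]$ would supply a path from $u$ to $v$ through $x$.

Since $G[S]$ is connected, there is a crossing edge $xy$ with $x\in W'$, and we have just shown that $y\in W$. Choose a path $P$ from $u$ to $v$ that avoids $y$. It also avoids $x$. Set the diagonal entries to one, and set to zero all off-diagonal entries except $a_{xy}$ and those on the edges of $P$. By \eqref{eq:path}, $f_\tau$ becomes $\pm a_P(1-a_{xy}^2)$. This depends on $a_{xy}$, a contradiction.\qed

\subsection{Proof of Lemma~\ref{lem:affine}}

We start in one dimension. Let $T\ge1$ and $\mu=\max(|\alpha|,|\beta|)>0$. Then
\begin{equation}\label{eq:line}
\Lc^1\{t\in[-T,T]:|\alpha t+\beta|\le\lambda\}\le4T\lambda/\mu.
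\end{equation}
This is clear if $|\alpha|\ge\mu/(2T)$. Otherwise $|\alpha t+\beta|\ge\mu/2$ on $[-T,T]$, so either the set is empty or the right side is at least $2T$. Integrating \eqref{eq:line} gives
\begin{equation}\label{eq:moment}
\int_{-T}^T|\alpha t+\beta|^{-s}\,dt\le C_{T,s}\,\mu^{-s},\qquad0<s<1.
\end{equation}
We also use the standard fact that, for a nonzero real polynomial $R$, the function $|R|^{-s}$ is locally integrable for all sufficiently small $s>0$; see \cite{CW}.

\medskip\noindent\textbf{Claim.} \emph{Let $p_1,\dots,p_k$ be multi-affine polynomials on $\R^n$, not all zero, with no nonconstant common factor. Put $F=\max_a|p_a|$. Then $F^{-1-\eta}$ is locally integrable for some $\eta>0$.}

\medskip
We use induction on $n$, the case $n=0$ being trivial. Write $p_a=\alpha_at+\beta_a$, where $t$ is the last variable. The family of all $\alpha_a$ and $\beta_a$ satisfies the hypotheses in $n-1$ variables. With $\mu=\max_a\max(|\alpha_a|,|\beta_a|)$, the function $\mu^{-1-\eta}$ is therefore locally integrable for some $\eta>0$. If every $\alpha_a$ is zero, then $F=\mu$ and we are done.

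Otherwise, say $\alpha_1\ne0$. Then $p_1$ has an irreducible factor that involves $t$, and this factor does not divide $\alpha_1$. If $\alpha_1p_a=\alpha_ap_1$ held for every $a$, this factor would divide every $p_a$. So for some $a$,
\[
R:=\alpha_1p_a-\alpha_ap_1=\alpha_1\beta_a-\alpha_a\beta_1
\]
is a nonzero polynomial. It does not involve $t$, and $|R|\le2\mu F$. For $0<\theta<1$ it follows that
\[
F^{-1-\theta}\le(2\mu/|R|)^{2\theta}\,F^{-(1-\theta)}\qquad\text{wherever }R\neq0.
\]
Fix the first $n-1$ variables in a bounded set and apply \eqref{eq:moment} to a $p_a$ whose coefficients attain $\mu$. Since $\mu$ is bounded there,
\[
\int_{-T}^TF^{-1-\theta}\,dt\le C\mu^{3\theta-1}|R|^{-2\theta}\le C'\mu^{-1}|R|^{-2\theta}.
\]
For small $\theta$, the right side is locally integrable by H\"older's inequality with exponents $1+\eta$ and $(1+\eta)/\eta$. This proves the claim.

Now choose a variable $t$ that occurs in $f$ and write $f=\alpha t+\beta$. Since $f$ is irreducible, $\alpha$ and $\beta$ have no nonconstant common factor. Take $T\ge1$ with $\Omega\subset[-T,T]^n$. By \eqref{eq:line},
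\[
\Lc^n\{x\in\Omega:|f(x)|\le\lambda\}\le4T\lambda\int_{[-T,T]^{n-1}}\frac{d\Lc^{n-1}}{\max(|\alpha|,|\beta|)},
\]
and the integral is finite by the claim.\qed

\subsection{Auxiliary computations}\label{sec:examples}

Here $A$ is uniform on $\Psi_G$.

\medskip\noindent\textbf{Forests.}
Consider $\int_{\sym_G^{++}}e^{-\tr K}dK$. If $u$ is a leaf with neighbor $v$, replace $K_{v,v}$ by the Schur complement $K_{v,v}-K_{u,v}^2/K_{u,u}$. This reduces the integral to that of $G-u$, times $\int_0^\infty\int_\R e^{-x-y^2/x}\,dy\,dx=\pi/2$. An isolated vertex contributes a factor of one. So the integral equals $(\pi/2)^g$, and \eqref{eq:jac} gives
\[
\Lc^g(\Psi_G)=(\pi/2)^g\Big/\prod_v\Gamma(1+\deg(v)/2).
\]
The reduced couples of a forest are the couples $\sigma=[ij,P]$ with $P$ a path from $i$ to $j$. For these, $h_{\sigma_k}=0$ and $J=1$. So $\nu_\sigma$ is Lebesgue measure on $\Psi_{G'}$, where $G'$ is $G$ with the $r$ edges of $P$ removed. By Theorem~\ref{thm:tubes}(b),
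\[
\lim_{\lambda\to0}\frac{\pr(|\rho_\sigma|\le\lambda)}{\Phi_r(\lambda)}
=2^r\,\frac{\Lc^{g-r}(\Psi_{G'})}{\Lc^g(\Psi_G)}
=\Big(\frac4\pi\Big)^r\gamma(\deg(i))\,\gamma(\deg(j))\prod_{v\text{ interior to }P}\frac{\deg(v)}2,
\]
where $\gamma(n)=\Gamma(1+n/2)/\Gamma((n+1)/2)$. The ends of a longest path are leaves and $\gamma(1)=\sqrt\pi/2$, which yields \eqref{eq:forest}.

Log-convexity of $\Gamma$ gives $\gamma(n)\ge\sqrt{n/2}$. Together with the value of $\gamma(1)$, this shows that $\gamma(n)\ge\sqrt{n+2}/2$ for all $n\ge1$. Also $n/2\ge(n+2)/4$ for $n\ge2$. The limit is therefore at least $(4/\pi)^r4^{-r}w(P)=\pi^{-r}w(P)$, as asserted in Theorem~\ref{thm:finite}.

\medskip\noindent\textbf{Complete graphs.}
Here $\ell=1$ and every couple belongs to $\Ec$. There are $\binom d2\binom{d-2}k$ couples with $|S|=k+2$. By \eqref{eq:gram}, for each of them $|\rho_\sigma|$ is distributed as the absolute value of one coordinate of a uniform point on the unit sphere in $\R^{d+1-k}$. That coordinate has density $\Gamma((d-k+1)/2)/(\sqrt\pi\,\Gamma((d-k)/2))$ at zero. Summing twice this density over all couples gives \eqref{eq:complete}.

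\end{document}
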